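# Limits on Evaluating Project Performance under Completed Equal Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer et al. evaluate a losing project in participatory budgeting by the number of additional approvals that it needs, and they give efficient algorithms for Equal-Shares. Cities complete this rule by raising the voters' endowments. We show that, unless P = NP, the algorithms for the optimist and pessimist measures extend to no such completion. Whether a project is funded can be any prescribed Boolean function of the approvals of a designated group of voters. Neither measure can be approximated within a factor of $n^{1-\varepsilon}$ for $n$ voters. This holds for polynomially bounded costs, on instances where the completion used in Wieliczka funds at most two projects. For the completion by Phragmén, we show that the add-singletons measure is weakly NP-hard with five voters, although it is easy for each of the two component rules.

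## 1 Introduction

In participatory budgeting (PB), residents vote on which projects a city should pay for. The proposer of a rejected project will want to know how many votes were missing. Boehmer et al. [1] turned this question into several performance measures. The *optimist* measure counts the approvals needed if they come from the best possible voters, and the *pessimist* measure counts those needed if they come from the worst. For Equal-Shares [10, 11], the authors compute the former in polynomial time, and the latter in FPT time with respect to the number of funded projects.

Equal-Shares gives every voter the same endowment and lets groups of voters buy projects. This tends to leave money unspent, so Wieliczka and Aarau reran the rule with larger and larger endowments. The process ends when no further project fits into the budget, or when a run overspends. In the second case the previous outcome is used. Consider ten voters and a budget of 210:

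| proj. | cost | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $y_1$ | $y_2$ | $y_3$ | $z_1$ | $z_2$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $p$ | 120 | ✓ | ✓ | ✓ | ✓ | - | - | - | - | - | - |
| $d$ | 90 | - | - | - | - | - | ✓ | ✓ | ✓ | - | - |
| $e_1$ | 46 | - | - | - | - | - | ✓ | - | - | ✓ | - |
| $e_2$ | 46 | - | - | - | - | - | - | ✓ | - | - | ✓ |

The endowment starts at 21, where nothing is affordable. For endowments from 23 to 29 the outcome is $\{e_1,e_2\}$, which leaves room for $d$. At 30 the voters buy $p$ and $d$ instead. These cost exactly 210, so $p$ wins.

Now let $x_5$ approve $p$ too. Then $p$ becomes affordable at 24, where the outcome $\{p,e_1,e_2\}$ costs 212. The rule falls back to $\{e_1,e_2\}$, and the remaining 118 cannot pay for $p$. The project wins with four votes and loses with five.

The algorithms of [1] use the fact that a project is safe once the voters have bought it. The example shows that this fails for the rule used in practice. Boehmer et al. leave the optimist and pessimist measures out of their Wieliczka case study because the completion is expensive to run. We show that these measures are intractable even where the completed rule runs in polynomial time.

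**Technical Contribution.** Our main results cover all *raising* rules. These pick an endowment at which the outcome is exhaustive or about to overspend, and may then add further projects in any way.

1. Under each raising rule, the funding of a project can follow an arbitrary Boolean circuit whose inputs are the approvals of designated voters. Approvals from other voters have no effect until the project's support reaches a fraction of the electorate that we can set arbitrarily close to one (Theorem 3.1).
2. With polynomially bounded costs, both measures are NP-hard to approximate within $n^{1-\varepsilon}$, whereas a factor of $n$ is trivial. The Wieliczka rule funds two projects in our optimist instances and one in our pessimist instances. The normalized optimist measure is NP-hard to estimate within any constant additive error below the trivial $1/2$ (Corollary 3.2 and Theorem 3.3).
3. For the Wieliczka rule, the optimist measure remains NP-hard with equal costs and a budget for three projects (Proposition 3.4).

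We also consider the completion by Phragmén, which [1] uses in most experiments. There the add-singletons measure is NP-hard with five voters and costs encoded in binary (Theorem 3.5).

We explain the ideas in the main text and give full proofs in the appendix.

## 2 Preliminaries

A PB instance $E=(P,V,B)$ has a set $P$ of projects with positive integer costs, a set $V$ of $n$ voters, and an integer budget $B$. We write $A(c)$ for the set of voters who approve project $c$ and call them its *supporters*. Every project has at least one supporter. A set of projects is *feasible* if it costs at most $B$. A feasible set is *exhaustive* if no project can be added to it feasibly. A rule $f$ maps each instance to a feasible set. As in [1], ties are broken by a given order of the projects.

**Equal-Shares (Eq).** In the *run with endowment $b$*, each voter starts with balance $b$. An unselected project $c$ is *affordable* if its supporters hold at least $\operatorname{cost}(c)$ in total. Its *price* is then the least $\pi$ such that
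$$\sum_{v\in A(c)}\min(b_v,\pi)=\operatorname{cost}(c),$$
where $b_v$ is the current balance of $v$. We let $q(c)=\pi/\operatorname{cost}(c)$. Each round selects an affordable project with the least $q(c)$ and charges each supporter $\min(b_v,\pi)$. The run ends when nothing is affordable. We denote its outcome by $W_b(E)$. This set may be infeasible if $b>B/n$. Eq outputs $W_{B/n}(E)$.

**Completion by Phragmén (Eq/Ph).** After Eq ends, the voters keep their balances and earn money at unit rate. Whenever the supporters of an unselected project hold its cost and the project still fits into the budget, it is selected and their accounts are emptied. The Phragmén rule (Ph) is this process started from empty accounts and no selected projects.

**The Wieliczka rule (Eq/Add1).** This rule computes $W_b(E)$ for $b=B/n,\ B/n+1,\dots$, until it finds a set that is exhaustive or infeasible. In the first case it outputs that set, and in the second it outputs the preceding one. All projects are selected once $b\ge\operatorname{cost}(P)$, so the rule runs in polynomial time if the costs are polynomially bounded.

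We often use two facts about a run. First, an unaffordable project never becomes affordable. Second, $q(c)\ge 1/|A(c)|$, with equality exactly when all supporters can pay an equal share.

**Definition 2.1.** A set $W_b(E)$ with $b\ge B/n$ is a *terminal outcome* if it is feasible and either it is exhaustive or $W_{b'}(E)$ is infeasible for some $b'\in(b,b+1]$.

- A rule $f$ is *raising* if $f(E)$ always contains a terminal outcome.
- It is *weakly raising* if there is a constant $\alpha>0$ such that $f(E)$ always contains some $W_b(E)$, $b\ge B/n$, that costs at least $\alpha$ times as much as the cheapest terminal outcome.

Eq/Add1 is raising. So are its variants that take smaller steps, use bisection, or continue to the last feasible step. Each of them remains raising if it then spends the leftover money, for example greedily [4]. Every raising rule is weakly raising.

## 3 The Measures and Why They Are Hard to Compute

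Fix a project $p$. For $S\subseteq V\setminus A(p)$, let $E+S$ be the instance in which the voters of $S$ also approve $p$. For a losing project $p$, Boehmer et al. [1] define the following measures.

- optimist-add is the least $\ell$ such that $p\in f(E+S)$ for some $S$ of size $\ell$.
- pessimist-add is the least $\ell\le|V\setminus A(p)|$ such that $p\in f(E+S)$ for all $S$ of size $\ell$.
- singleton-add is the least $\ell$ such that $p$ is funded after adding $\ell$ new voters who approve only $p$.

They report a value $\ell$ in the *normalized* form $|A(p)|/(|A(p)|+\ell)$. A $\rho$-approximation algorithm outputs a number in $[\ell,\rho\ell]$ whenever the measure is defined. The measures are defined in all our hard instances.

| measure | Eq and Ph | Eq/Ph | Eq/Add1 |
|---|---|---|---|
| optimist-add | polynomial | polynomial | **NP-hard for $k=1$; no $n^{1-\varepsilon}$-approximation for $k=2$** |
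| pessimist-add | FPT in $k$ | FPT in $k$ | **no $n^{1-\varepsilon}$-approximation for $k=1$** |
| singleton-add | polynomial | **weakly NP-hard for $n=5$** | not studied here |

*Table 1: Here $k$ is the number of funded projects. Bold entries are new, and the approximation bounds assume P ≠ NP. The positive entries come from [1]; for singleton-add under Eq, see also Section 3.2.*

Some anomalies of these rules are known. Kraiczy et al. [8] observe that Eq can overspend at one endowment and be feasible at a larger one, and our opening example builds on this non-monotonicity of spending. Flanigan et al. [6] show that under Eq/Add1 a winner can lose by becoming cheaper. Under plain Eq, adding *new* voters can hurt the project that they approve [9]. Bribery [2] and candidate control [3] are NP-hard already for plain Eq, but those problems allow changes to projects other than $p$. We know of no earlier lower bound that separates a completed rule from plain Eq for the measures above.

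### 3.1 Add-Approvals Measures

Under Eq, Ph, and Eq/Ph, the sets $S$ that get $p$ funded are closed under taking supersets. Under a raising rule they can follow any pattern. We identify a subset of a circuit's inputs with the assignment that makes exactly these inputs true.

Our construction has a critical endowment. Below it, $k$ popular projects take nearly all the money. At the critical endowment a still more popular project displaces them, but leaves the supporters of $p$ and the designated voters with full accounts. Then $p$ is bought, and a designated voter's balance records whether she helped to pay. The remaining rounds evaluate the circuit on these balances and overspend exactly if it rejects. For the evaluation we use the classic simulation of circuits by greedy independent sets, which goes back to Cook [12]. That Eq is P-hard was shown by Fitzsimmons et al. [5].

**Theorem 3.1.** *Let $\varphi$ be a Boolean circuit with a nonempty input set $X$, and let $k\ge2$. There is a number $a_0$, polynomial in the size of $\varphi$, with the following property. For each integer $a\ge a_0$ and each multiple $n\ge4ka$ of $k$, one can construct in time polynomial in $n$ an instance $E$ with $n$ voters, budget and costs below $2n^2$, and a project $p$ with $a$ supporters, such that $X\subseteq V\setminus A(p)$ and*
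$$p\in f(E+S)\iff\varphi(S\cap X)=1$$
*for every raising rule $f$ and every $S\subseteq V\setminus A(p)$ with $a+|S|<(1-1/k)n$. If $\varphi(\emptyset)=0$, then Eq/Add1 funds exactly $k$ projects in $E$.*

For example, under every raising rule a project can win with the support of less than 1% of the voters, and lose after its support grows to 99%, with nothing else changed. Applying the theorem to a propositional formula gives the following.

**Corollary 3.2.** *Let $f$ be a raising rule and let $\varepsilon\in(0,1/2)$. It is NP-hard to approximate optimist-add within a factor of $n^{1-\varepsilon}$. It is also NP-hard to tell whether its normalized value is at least $1-\varepsilon$ or at most $\varepsilon$. Both claims hold for instances with polynomially bounded costs in which Eq/Add1 funds two projects.*

The pessimist measure needs another construction, because in the one above most voters cannot help $p$ at all. We make $p$ so popular and so expensive that the decisive run is the first one in which it is affordable. Every new approval moves this run earlier. The construction applies even to rules that give up all but a constant fraction of the spending. Call a rule *monotone* if $p\in f(E)$ always implies $p\in f(E+S)$.

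**Theorem 3.3.** *Let $f$ be a weakly raising rule. Then:*

1. *$f$ is not monotone;*
2. *computing optimist-add is NP-hard;*
3. *for each $\varepsilon\in(0,1)$, pessimist-add has no polynomial-time $n^{1-\varepsilon}$-approximation algorithm unless P = NP.*

*Claims 2 and 3 hold for instances with polynomially bounded costs whose only terminal outcome consists of a single project.*

Hence, unless P = NP, the FPT algorithm of [1] has no counterpart for Eq/Add1, even if the degree of the polynomial may depend on the number of funded projects.

Both constructions contain a project that costs almost the whole budget. For hardness of the optimist measure under the Wieliczka rule, this is not needed.

**Proposition 3.4.** *For Eq/Add1, computing optimist-add is NP-hard even if all projects have the same, polynomially bounded cost and the budget equals the cost of three projects.*

### 3.2 Add-Singletons Measure

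Boehmer et al. suggest singleton-add as the simplest measure to use, partly because brute force computes it for any rule. They give a polynomial-time algorithm for Ph.

For Eq, brute force can be cut short. If we add $\ell>n$ singletons, then $p$ has more supporters than any other project. So it is selected exactly if it is affordable in the first round, that is, if
$$(|A(p)|+\ell)\,B\ge(n+\ell)\operatorname{cost}(p).$$
It suffices to try all $\ell\le n$ and then solve this inequality, which takes polynomial time.

For Eq/Ph there is no such shortcut. Each new voter lowers the endowment. We let four voters decode the endowment into a candidate solution of Subset Sum, and they buy an expensive project exactly if this solution is wrong. If they do not buy it, then the Phragmén phase has room for $p$.

**Theorem 3.5.** *For Eq/Ph, deciding whether singleton-add is at most a given number is NP-hard when numbers are encoded in binary. This holds even if there are five voters and each project has at most two supporters.*

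The binary encoding is necessary. If $\operatorname{cost}(p)<B$, then $nB$ singletons suffice by the inequality above, so brute force takes pseudopolynomial time.

## 4 Future Work

Our results are worst-case bounds, and several of them use the tie-breaking order. It would be useful to measure how often an additional approval hurts a project in real elections under Eq/Add1. Two theoretical questions also remain. One is whether the add-approvals measures for Eq/Add1 are fixed-parameter tractable in the total number of projects, for polynomially bounded costs. The other is whether Corollary 3.2 has an analogue in which every project costs a small fraction of the budget.

## A Additional Material for Section 3

We reduce from Satisfiability, Vertex Cover, and Subset Sum, which are NP-complete [7].

Runs of Eq are invariant under scaling all amounts of money. In Sections A.2–A.4 we count money in *units* of $\lambda$ coins, for an integer $\lambda$ given in each proof. All costs are whole numbers of coins, and the step of one coin in Eq/Add1 and in Definition 2.1 equals $1/\lambda$ units.

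### A.1 Greedy Packings

Let $D_1,\dots,D_m$ be nonempty subsets of a set $U$, with $w\ge|D_1|\ge\dots\ge|D_m|$. For $S\subseteq U$, the *greedy packing for $S$* scans this list and takes each set that is disjoint from $S$ and from all sets taken before.

When $U$ is a set of voters, the *set project* $D_j$ has supporters $D_j$ and costs $|D_j|$ units. Ties among set projects are broken by the order of the list. A voter is *fresh* if her balance lies in $[1,1+1/w)$, and *spent* if it is below $1/w$.

**Lemma A.1.** *Suppose that at some point of a run no set project has been selected, the voters in $S\subseteq U$ are spent, and those in $U\setminus S$ are fresh. If only set projects are selected from then on, then they form the greedy packing for $S$.*

*Proof.* If $D_j$ contains a spent voter, then its supporters hold less than
$$(|D_j|-1)(1+1/w)+1/w\le|D_j|,$$
so it is unaffordable. Otherwise it is affordable with $q(D_j)=1/|D_j|$. Thus each round selects the first set whose members are all fresh. They pay one unit each and become spent. ∎

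**Lemma A.2.** *Given a circuit $\varphi$ with input set $X$, one can compute in polynomial time numbers $t\ge|X|$ and $w$, a set $Y$ disjoint from $X$, and a list of $2t+1$ subsets of $X\cup Y$, each of size $w$, with the following property. For each $S\subseteq X$, the greedy packing for $S$ has $t$ sets if $\varphi(S)=1$ and $t+1$ sets otherwise. Moreover, $|Y|\le(2t+1)w$.*

*Proof.* Rewrite $\varphi$ using NOR gates, and let $t$ be the number of its nodes, including the inputs.

For each node $\gamma$, create sets $T_\gamma$ and $F_\gamma$ that share a new element. For each wire from $\gamma$ to $\gamma'$, put a new element into $T_\gamma$ and $T_{\gamma'}$. Put each input $x$ into $F_x$. List the pairs in topological order, with $F_x$ first for an input and $T_\gamma$ first for a gate. End the list with one more set, which shares a new element with the $T$-set of the output node. Pad all sets to a common size $w$ with private elements, and let $Y$ consist of all elements outside $X$.

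The second set of each pair avoids $S$ and meets no earlier set except its partner. So exactly one set of each pair is taken. For an input $x$, the set $F_x$ is taken exactly if $x\notin S$. For a gate $\gamma$, the set $T_\gamma$ is taken exactly if no $T$-set of a predecessor was taken. By induction, $T_\gamma$ is taken exactly if $\gamma$ is true. Hence the last set is taken exactly if $\varphi(S)=0$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.2

**Construction.** Apply Lemma A.2, and let $r=|X|$, $a_0=(3t+3)w$, and $\lambda=n$. The voters form three disjoint groups: $X$, a group $Q$ of size $a$, and a group $G$ of size $n-a-r$.

Inside $Q$ we choose three disjoint sets: the set $Y$ from the lemma, a set $Y'$ of size $w$, and a set $Z$ of size $tw$. We also split $V$ arbitrarily into parts $V_1,\dots,V_k$ of equal size. The projects are as follows.

| project | supporters | cost in units |
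|---|---|---|
| $g$ | $G$ | $2(n-a-r)$ |
| $h_i$ for $i=1,\dots,k$ | $V\setminus V_i$ | $(2n-a)/k$ |
| $p$ | $Q$ | $a$ |
| $y$ | $X\cup Y'$ | $w+r$ |
| $z$ | $Z$ | $t(w+1)$ |
| each set project $D_j$ | $D_j$ | $w$ |

The budget is $B=\operatorname{cost}(\{g,p,y\})+tw$. Let $H=\{h_1,\dots,h_k\}$. From $r\le t$, $a\ge a_0$, and $n\ge4ka$ we get
$$w\le B-\operatorname{cost}(H)=(t+1)w-r<a, \tag{1}$$
$$B-\operatorname{cost}(g)<2a \quad\text{and}\quad \operatorname{cost}(h_i)\ge4a. \tag{2}$$
By (1), $B$ is below $2n$ units, that is, below $2n^2$ coins. No project costs more than $B$.

Fix $S$ as in the theorem and write $W_b=W_b(E+S)$. In $E+S$, project $g$ has more supporters than each $h_i$, and each $h_i$ has more than $p$. All remaining projects have fewer than $a$ supporters.

**Claim 1.** *If $B/n\le b<2$, then $W_b=H$.*

Project $g$ is unaffordable. Each voter approves $k-1$ members of $H$, and her equal shares of them sum to $(2n-a)/n\le B/n$. So all of $H$ is selected first. Afterwards every voter holds less than $a/n$, and $p$ is unaffordable. Each other project costs at least one unit per supporter, so it is unaffordable too.

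**Claim 2.** *If $b\ge2$ and $W_b$ is feasible, then $p\in W_b$ and $\varphi(S\cap X)=1$.*

Project $g$ is selected first. By (2), feasibility implies that no $h_i$ is selected. We now describe any run with $b\ge2$ in which no $h_i$ is selected.

The voters in $Q$ can pay one unit each, so $q(p)\le1/a$ and $p$ is selected second, at a price $\pi\le1$. The voters in $Q\cup(S\cap X)$ now hold $b-\pi\ge1$, and those in $X\setminus S$ hold $b$. Project $y$ has more supporters than a set project and shares none with $z$. So it is selected before any set project, at price 1. The voters in $Z$ can pay for nothing but $z$. There are two cases.

- If $b-\pi\ge1+1/w$, then $z$ is selected. Since $\operatorname{cost}(z)>tw$, the outcome is infeasible.
- If $b-\pi<1+1/w$, then $z$ is not selected. After $y$, the voters in $Y$ hold $b-\pi$ and those in $X\setminus S$ hold $b-1\in[1,b-\pi]$, so they are fresh. The voters in $S\cap X$ hold $b-\pi-1$, so they are spent. By Lemmas A.1 and A.2, the outcome costs $B$ if $\varphi(S\cap X)=1$ and $B+w$ otherwise.

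This proves the claim.

**Claim 3.** *If $\varphi(S\cap X)=1$ and $2\le b\le2+1/n$, then $W_b$ is feasible.*

After $g$, the voters in $G$ hold at most one unit in total, and all voters together hold at most $2a+2r+1<4a$. By (2), no $h_i$ is selected, so the description above applies. The payments for $p$ give $a\le(a+r)\pi+1$, and hence $\pi\ge1-(r+1)/a$. Therefore
$$b-\pi\le1+\frac1n+\frac{r+1}{a}\le1+\frac{r+2}{a}<1+\frac1w .$$
We are in the second case, and the outcome costs $B$.

**Correctness.** Suppose that $\varphi(S\cap X)=0$. By Claims 1 and 2, $H$ is the only feasible outcome of a run with $b\ge B/n$. So $f(E+S)$ contains $H$, and by (1) it cannot also contain $p$. In this case Eq/Add1 outputs exactly $H$.

Suppose that $\varphi(S\cap X)=1$. By (1), a set project can be added to $H$, so $H$ is not exhaustive. By Claims 1 and 3, all runs with $B/n\le b\le2+1/n$ are feasible. So every terminal outcome comes from an endowment $b\ge2$, and by Claim 2 it contains $p$. This proves Theorem 3.1. ∎

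**Proof of Corollary 3.2.** Let $\varphi$ be a formula with $r$ variables. We may assume that $\varphi(\emptyset)=0$. Apply the theorem with $k=2$, with $a=\max(a_0,\lceil r/\varepsilon\rceil)$, and with the least even
$$n\ge\max\bigl(8a,\ 2a/\varepsilon,\ (4a)^{1/\varepsilon}\bigr).$$
Project $p$ loses. If everyone approves it, then it is selected first in each run with $b\ge B/n$, so the measure is defined.

If $\varphi$ is satisfiable, then optimist-add is at most $r$. Its normalized value is then at least $1-\varepsilon$, and an $n^{1-\varepsilon}$-approximation is less than $an^{1-\varepsilon}\le n/4$. If $\varphi$ is unsatisfiable, then optimist-add is at least $n/2-a>n/4$, and its normalized value is at most $2a/n\le\varepsilon$. ∎

### A.3 Proof of Theorem 3.3

Let $f$ be weakly raising with constant $\alpha$. For a list of sets as in Section A.1, let $\operatorname{pack}(S)$ be the total size of the sets in the greedy packing for $S$.

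**Lemma A.3.** *Take such a list over a set $U$ of size $u\ge2$, and integers $0\le T<u$, $1\le s\le u$, and $L\ge\max(2u,2/\alpha)$. In time polynomial in $L$ and the length of the list, one can construct an instance $E$ with a project $p$ such that:*

1. *$L\le n\le3uL$, and the costs are polynomial in $n$;*
2. *$V\setminus A(p)$ consists of $U$ and $L$ further voters, called idle;*
3. *$E$ has only one terminal outcome, and it consists of a single project;*
4. *for $|S|\le L$, we have $p\in f(E+S)$ exactly if $|S|\ge s$ and $\operatorname{pack}(S\cap U)\le T$;*
5. *$p$ is funded if all voters approve it.*

*Proof.* Let $\lambda=2u$, $w=u$, $a=2uL$, and $C=a+L$. Besides $U$ and the idle voters, there is a group $Q$ of $a$ voters, with a subgroup $Z$ of size $2u^2$. Thus $n=C+u$. The budget is $B=C+T$. We have the set projects and four others:

- $p$ costs $C$ and is approved by $Q$.
- $p'$ costs $C$ and is approved by $a+s-1$ voters from $Q\cup U$, including all of $Z\cup U$. It precedes $p$ in the tie-breaking order.
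- $z$ costs $u$ and is approved by $Z$.
- $d$ costs 2 and is approved by one idle voter.

Properties 1 and 2 are immediate. If all voters approve $p$, then it is selected first in each run with $b\ge B/n$, which gives property 5. Note that no two of $p,p',z$ fit into the budget together.

Fix $S$ with $|S|\le L$. Let the *leader* be $p$ if $|S|\ge s$, and $p'$ otherwise. Put
$$\pi=\frac{C}{\max(a+|S|,\ a+s-1)}\qquad\text{and}\qquad\delta=\frac1{2u}.$$
Then $\delta<B/n<1\le\pi\le1+\delta$. We split the endowments into three ranges.

*Low range: $B/n\le b<\pi$.* Projects $p$, $p'$, and $d$ are unaffordable, and $z$ is selected. The outcome costs at most $u+ub<3u$. Since $B\ge4u^2\ge3u+2$, it is feasible and leaves room for $d$.

*Middle range: $\pi\le b<\pi+\delta$.* The leader is selected first, at price $\pi$, and its supporters keep less than $\delta$ each. So $z$ is unaffordable. Since $b<1+1/u\le3/2$, project $d$ is unaffordable. Also $nb<2C$, so the other one of $p,p'$ is unaffordable.

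If the leader is $p'$, then all of $U$ is spent and the outcome is $\{p'\}$. If the leader is $p$, then $S\cap U$ is spent and $U\setminus S$ is fresh. By Lemma A.1, the outcome then consists of $p$ and the greedy packing for $S\cap U$, and it is feasible exactly if $\operatorname{pack}(S\cap U)\le T$. In both cases the outcome is the same set $W^*$ throughout the range.

*High range: $b\ge\pi+\delta$.* The leader is selected first, and then $z$ is still affordable. The voters in $Z$ approve only $p$, $p'$, and $z$, so a second one of these projects is selected. The outcome is infeasible.

The middle range has the length of one coin. So if $W^*$ is feasible, then it is the only terminal outcome. Outcomes from the low range cost less than $3u<\alpha C$, and therefore $f(E+S)\supseteq W^*$. If $W^*$ is infeasible, then $f(E+S)$ contains an outcome from the low range, and so it contains $z$ and excludes $p$. This gives property 4. For $S=\emptyset$ we have $W^*=\{p'\}$, which gives property 3. ∎

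Now take a graph with vertex set $N$ and $m\ge1$ edges.

**Optimist measure.** Let $U=N$, let the sets be the edges, and put $T=0$ and $s=1$. Take the least admissible $L$. By property 4, a set $S$ with $|S|\le L$ gets $p$ funded exactly if it contains a vertex cover. So optimist-add equals the size of a smallest vertex cover, which proves claim 2.

**Pessimist measure.** We ask whether the graph has a vertex cover of size at most $s$, where $1\le s\le|N|$. Let $K=2m+1$. The set $U$ consists of $N$, an element $(e,j)$ for each edge $e$ and each $j\in\{1,\dots,K\}$, and elements $o_1,\dots,o_K$.

The list begins with one *row* for each edge $e$. It contains both endpoints of $e$ and all elements $(e,j)$, so it has size $K+2$. Then comes one *column* for each $j$. It contains $o_j$ and all elements $(e,j)$, so it has size $m+1$. Put $T=m(K+2)$, which is less than $u$. We make two observations.

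- (a) If $S$ is disjoint from some row, then the greedy packing takes a row. Every column meets every row, so it takes no column. Hence $\operatorname{pack}(S\cap U)\le T$.
- (b) If $S\cap U$ is a subset of $N$ and a vertex cover, then the greedy packing takes all columns and no row. Hence $\operatorname{pack}(S\cap U)=K(m+1)>T$.

Apply Lemma A.3 with these $s$ and $T$, and with the least admissible $L\ge(3u^2)^{1/\varepsilon}$.

Suppose that there is no vertex cover of size at most $s$. Then no set of $s$ voters meets every row, since replacing each $(e,j)$ by an endpoint of $e$ would yield such a cover. By (a), pessimist-add equals $s$.

Suppose that there is such a cover. Sets of fewer than $s$ voters do not get $p$ funded. For $s\le\ell\le L$, pad the cover to size $\ell$ with idle voters. By (b), this set does not get $p$ funded either. So pessimist-add exceeds $L$, and it is defined by property 5.

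Since $L/s\ge n/(3u^2)\ge n^{1-\varepsilon}$, an $n^{1-\varepsilon}$-approximation distinguishes the two cases. This proves claim 3.

**Monotonicity.** Use the last construction with a triangle and $s=1$. By (a), $p$ is funded when one vertex voter approves it. By (b), it is not funded when the other two join. This proves claim 1. ∎

### A.4 Proof of Proposition 3.4

Take a graph with $t$ vertices and at least one edge, and let $\lambda=40t$. Every project costs $20t$ units, and $B=60t$. There is a group $G$ of $40t$ voters, a group $Q$ of $22t$ voters, a voter for each vertex, and $20t-2$ private voters for each edge. The projects are as follows.

- Projects $g_1$ and $g_2$ are approved by $G$, and $g_1$ wins the tie between them.
- Project $p$ is approved by $Q$.
- Project $h$ is approved by $20t$ voters of $G$ and $18t$ voters of $Q$.
- Each edge has a project approved by its two endpoints and its private voters.

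Note that $B/n<1$. Fix $S$ with $|S|\le t$. Then $p$ has at most $23t$ supporters, so its price is always at least $20/23$.

*Runs with $b<1$.* The edge projects are unaffordable, and at most one of $g_1,g_2$ is selected. We show that $p$ is not selected. This is clear for $b<20/23$.

For larger $b$, project $g_1$ is selected first, at price $1/2$. With payments capped at $3/4$, the supporters of $h$ can then raise
$$18t\cdot\tfrac34+20t\bigl(b-\tfrac12\bigr)>20t.$$
So $h$ has price below $3/4<20/23$ and is selected next. Its price is at least $20/38>1/2$, which leaves the supporters of $p$ with less than $23t-9t<20t$.

Thus these runs select at most two projects and never select $p$. Eq/Add1 does not stop at them.

*The first run with $b\ge1$.* Here $b<1+1/(40t)$. Projects $g_1$ and $g_2$ are selected first. The supporters of $h$ then hold less than $18t+1$, so $h$ is unaffordable. Since $q(p)\le1/(22t)$, project $p$ is selected third.

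If an edge project has a supporter in $S$, then its supporters now hold less than $20t+1/2-20/23<20t$. Otherwise the edge project is affordable. So if $S$ contains a supporter of each edge project, then the outcome is $\{g_1,g_2,p\}$, which is exhaustive. If not, then the run overspends and the rule returns an outcome without $p$.

A private voter in $S$ can be replaced by an endpoint of her edge. Hence optimist-add equals the size of a smallest vertex cover. ∎

### A.5 Proof of Theorem 3.5

**Construction.** We are given positive integers $s_1,\dots,s_r$ and a target $t$ with $1\le t\le\sum_i s_i$. Put
$$M=1+\sum_i s_i,\qquad c_i=2^iM+s_i,\qquad d_i=2^iM,\qquad R=2^{r+1}M,\qquad L=8R^2 .$$
Each $c_i$ exceeds the sum of the preceding ones, and the same holds for the $d_i$. Both $\sum_i c_i$ and $t+\sum_i d_i$ are less than $R$, and $R\ge8$.

The budget is $B=L^2$. Project $p$ costs $B-4L$ and has one supporter, who approves nothing else. The other voters are $x,x',y,y'$. We write $(v,v';\sigma)$ for a project with supporters $v,v'$ and cost $2\sigma$. In tie-breaking order, the projects other than $p$ are:

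1. the project $o=(x,x';L)$;
2. the *small* projects $(x,y;c_r),\dots,(x,y;c_1)$;
3. the *small* projects $(x',y';t),(x',y';d_r),\dots,(x',y';d_1)$;
4. a project $z$ with supporters $y,y'$ and cost $2L+1$.

We show that singleton-add is at most $L-6$ exactly if some of the $s_i$ sum to $t$.

Add $\ell$ singletons, where $0\le\ell\le L-6$, and write the number of voters as $L-j$. Then $j\ge1$, and the endowment is
$$b=\frac{L^2}{L-j}=L+j+\eta,\qquad\text{where }\eta=\frac{j^2}{L-j}.$$
The supporters of $p$ hold $B-4b<\operatorname{cost}(p)$, so Eq does not select $p$. It selects $o$ first. If it also selects $z$, then more than $4L$ is spent and $p$ can never be added.

**The case $j>R$.** All small projects are bought with equal shares. Afterwards $y$ and $y'$ hold at least $L+1$ each, so $z$ is selected and $p$ loses. This covers $\ell=0$, so $p$ loses in the original instance.

**The case $j\le R$.** Here $0<\eta<1/4$. After $o$, voters $x$ and $x'$ hold $j+\eta$, and $y$ and $y'$ hold $L$ more than that. Each affordable project has $q\ge1/2$, with equality exactly if it can be split equally. So Eq scans the small projects in order, and buys $(v,v';\sigma)$ exactly if $v$ still holds at least $\sigma$.

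After this scan, $x$ and $x'$ hold $\rho+\eta$ and $\rho'+\eta$, for some nonnegative integers $\rho,\rho'$. Voters $y$ and $y'$ hold $L+\rho+\eta$ and $L+\rho'+\eta$.

Suppose that $\rho+\rho'\ge1$. Then $z$ is affordable at a price of at most $L+1$, so
$$q(z)\le\frac12+\frac1{4L+2}.$$
For a skipped project $(v,v';\sigma)$, voter $v$ holds at most $\sigma-3/4$. If this project is affordable, then its $q$-value is at least $1/2+3/(8R)>q(z)$. So $z$ is selected next, and $p$ loses.

Suppose that $\rho=\rho'=0$. Then $y$ and $y'$ hold less than $2L+1/2$ together. So $z$ is selected neither by Eq nor during the first $1/4$ units of time of the Phragmén phase. The $L-j-4$ supporters of $p$ lack $4(j+\eta)$, and they earn this amount in time less than
$$\frac{4(R+1)}{L-R-4}<\frac14 .$$
All projects other than $p$ and $z$ together cost less than $2L+4R\le4L$. So $p$ still fits at that moment, and it is funded.

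**Correctness.** It remains to show that $\rho=\rho'=0$ holds for some $j\in\{1,\dots,R\}$ exactly if the Subset Sum instance has a solution.

Suppose that $\sum_{i\in I}s_i=t$, and let $j=\sum_{i\in I}c_i$. Then $j-t=\sum_{i\in I}d_i$. In both sequences each term exceeds the sum of the smaller ones, so the scan finds exactly these representations. Thus $\rho=\rho'=0$.

Conversely, suppose that $\rho=\rho'=0$. Then $j=\sum_{i\in I}c_i$ for some nonempty $I$. In particular $j>t$, so $(x',y';t)$ was bought, and $j-t$ is a sum of some of the $d_i$. Hence $\sum_{i\in I}s_i\equiv t\pmod M$. Both sides lie in $\{1,\dots,M-1\}$, so they are equal.

Finally, the measure is always defined: with $L-5$ singletons the endowment is $L$, and Eq selects $p$ in its first round. ∎
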